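# Optimal estimates of Lipschitz constants of monotone deep equilibrium models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju, Winston and Kolter bounded the Lipschitz constant of a monotone deep equilibrium model (monDEQ) by $\|U\|_2/m$, where $m$ is the strong monotonicity parameter. This bound and its standard semidefinite refinement can both be too large by a factor of the order of the condition number. We determine how accurately the Lipschitz constant, taken uniformly over the bias, can be estimated in polynomial time. Suppose that the symmetric and skew parts of $I-W$ have norms at most $pm$ and $qm$. We show that a closed-form bound, never larger than $\|U\|_2/m$, is correct to within the factor $\sqrt p+\min\{q,2\sqrt{pq}\}$ at every width. For all $p$ and $q$, no polynomial-time method improves this factor by more than an absolute constant unless $\mathsf P=\mathsf{NP}$. For convolutional monDEQs this barrier disappears: with the channels, kernel size and conditioning fixed, we compute a bound that is tight to within $1+\epsilon$ in time linear in the image size.

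## 1 Introduction

The Lipschitz constant $L[f]$ of a network $f$ converts a classification margin into a certified radius of robustness. Any slack in an upper bound on $L[f]$ shrinks that radius in proportion, so it matters how far a bound can be from the truth.

For monDEQs (Winston & Kolter, 2020), the basic estimate is Theorem 1 of Pabbaraju et al. (2021): $L[f]\le\|U\|_2/m$. Revay et al. (2020) and Chen et al. (2021) obtain smaller values from semidefinite programs (SDPs). All of these results are one-sided. An elementary argument shows that $\|U\|_2/m$ loses at most a factor of order $\kappa=\|I-W\|_2/m$. As we show, the SDP of Revay et al. can lose as much with only three neurons.

In this paper we replace the one-sided estimate by two-sided ones. Theorem 1 gives a closed-form bound whose accuracy is independent of the width. It loses only $O(\sqrt\kappa)$ when $W$ is symmetric, and also when the symmetric part of $I-W$ is well conditioned. Theorem 2 gives a new bound for convolutional monDEQs that is tight to any prescribed accuracy and can be smaller than the SDP bound by an arbitrarily large factor. Theorem 3, which takes most of the work, shows that for general monDEQs the accuracy in Theorem 1 is optimal among polynomial-time methods throughout the parameter range.

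## 2 Background and Related Work

**Monotone DEQs** Norms are Euclidean or spectral unless marked otherwise. A monDEQ maps $x\in\mathbb R^n$ to the solution $f_b(x)=z\in\mathbb R^h$ of
$$z=\sigma(Wz+Ux+b).$$
We take $\sigma$ to be the ReLU, although our upper bounds hold for every activation with slopes in $[0,1]$. Write $M=I-W=P+K$, with $P$ symmetric and $K$ skew-symmetric. We assume
$$mI\preceq P\preceq pmI,\qquad \|K\|\le qm,\tag{1}$$
where $m>0$. The equilibrium then exists and is unique (Winston & Kolter, 2020; Revay et al., 2020). Every monDEQ satisfies (1): if $W=(1-m)I-A^TA+B-B^T$, take $p=1+\|A\|^2/m$ and $q=\|B-B^T\|/m$.

**Lipschitz bounds** Extending the method of Fazlyab et al. (2019), Revay et al. (2020) certify $L[f_b]\le\gamma$ whenever some positive diagonal $\Lambda$ satisfies
$$\Lambda M+M^T\Lambda\succ\gamma^{-1}(I+\Lambda UU^T\Lambda).\tag{2}$$
Chen et al. (2021) give SDP bounds on bounded input sets, and Noori et al. (2024) enlarge the available family of quadratic constraints. For explicit convolutional networks, Sulehman & Mu (2024) split the computation into spatial blocks. We know of no earlier accuracy guarantee for a polynomial-time monDEQ bound beyond the elementary factor $\kappa$.

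**Hardness** Exact computation of Lipschitz constants is NP-hard for ReLU networks (Virmaux & Scaman, 2018). Without conditioning assumptions, so is approximation within any factor (Froese et al., 2025). Closest to our setting, Li et al. (2026) prove hardness for solution maps of parametric quadratic programs, with ratios $\sqrt{17/16}$ and $22/21$. A symmetric monDEQ is such a map with nonnegativity constraints only. For these we obtain the sharp ratio $\Theta(\sqrt p)$.

## 3 Two-sided Lipschitz bounds for monotone DEQs

Neither $\|U\|/m$ nor (2) involves the bias. The best possible bound of this kind is
$$L_*=\sup_b L[f_b].$$
For $S\subseteq\{1,\dots,h\}$, let $G_S$ equal $(M_{SS})^{-1}$ on $S\times S$ and zero elsewhere. The following description is essentially known from the theory of complementarity problems (see Chen & Xiang, 2007). We prove it in Appendix A.

**Proposition 1.** *(i) For every diagonal $D$ with entries in $[0,1]$, the matrix $G(D)=(I-DW)^{-1}D$ is a convex combination of the $G_S$.*

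*(ii) $L_*=\max_S\|G_SU\|$. If $U$ has full row rank, then $L[f_b]=L_*$ for every $b$.*

Full row rank is generic when $h\le n$, as in the fully connected MNIST models of Pabbaraju et al. In that case $L_*$ is the true Lipschitz constant of the given network.

### 3.1 General monDEQs

**Theorem 1** (Two-sided Lipschitz bound). *Assume (1), and set*
$$\Gamma=\frac{\|P^{-1/2}U\|}{\sqrt m},\qquad \rho=\rho(p,q)=\sqrt p+\min\{q,\,2\sqrt{pq}\}.$$
*Then*
$$\frac{\Gamma}{\rho}\ \le\ L_*\ \le\ \Gamma\ \le\ \frac{\|U\|}{m}.$$
*More precisely, every $u\in\mathbb R^h$ satisfies*
$$\frac{\|P^{-1/2}u\|}{\rho\sqrt m}\le\max_S\|G_Su\|\le\frac{\|P^{-1/2}u\|}{\sqrt m}.\tag{3}$$

*Proof.* By Proposition 1 it suffices to prove (3), and by scaling we may take $m=1$. Let $g=\max_S\|G_Su\|$. The vector $z=G_Su$ is supported on $S$, where $Mz$ and $u$ agree. Hence
$$z^TPz=z^TMz=u^Tz.\tag{4}$$
By Cauchy–Schwarz, $\|z\|\le\|P^{1/2}z\|\le\|P^{-1/2}u\|$. This is the upper bound.

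For the lower bound, first activate all neurons. With $z=M^{-1}u$,
$$\|P^{-1/2}u\|\le\|P^{1/2}z\|+\|P^{-1/2}Kz\|\le(\sqrt p+q)\,g.$$
This settles the case $q\le4p$.

If $q>4p$, use the fractional pattern $D=I/q$. Put $\tilde P=P+(q-1)I$, so that $qI\preceq\tilde P\preceq qP$ and $G(D)=(\tilde P+K)^{-1}$. Let $y=G(D)u$ and $E=u^Ty=y^T\tilde Py$. Then
$$\|P^{-1/2}u\|\le\|P^{-1/2}\tilde Py\|+q\|y\|\le2\sqrt{qE}.$$
Proposition 1(i) and (4) give $E\le\max_Su^TG_Su\le pg^2$. Therefore $\|P^{-1/2}u\|\le2\sqrt{pq}\,g$. □

The factor $\rho$ has three regimes:

| Size of the skew part | Order of $\rho$ | Order of $p+q$ (elementary guarantee) |
|---|---|---|
| $q\le\sqrt p$ | $\sqrt p$ | $p$ |
| $\sqrt p\le q\le p$ | $q$ | $p$ |
| $q\ge p$ | $\sqrt{pq}$ | $q$ |

The inequality $L_*\le\Gamma$ alone also follows from (2), with $\Lambda=I/(m\gamma)$ and $\gamma>\Gamma$. What is new is the accuracy guarantee, which the SDP therefore inherits, and its optimality.

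Since (3) holds in every direction, it applies to any norm on the input. For example, an SDP approximates the maximum of a positive semidefinite quadratic form on the cube within $\pi/2$ (Nesterov, 1998). Applied to $U^TP^{-1}U/m$, it estimates the $\ell_\infty\to\ell_2$ version of $L_*$ within $\sqrt{\pi/2}\,\rho$, with no dependence on dimension.

If $U$ lacks full row rank, a particular bias can give a constant below $L_*$. The following weaker guarantee, proved in Appendix A, still applies.

**Proposition 2.** *For all $U$ and $b$, $L[f_b]\ge\|U\|/(\sqrt2\,\kappa m)$.*

### 3.2 Convolutional monDEQs

Place each neuron and each input coordinate at a site of $\mathbb Z^d$ or of a torus $(\mathbb Z/n_0\mathbb Z)^d$, with at most $n_c$ of each per site. We say that the network has *range* $r$ if the entries of $W$ and $U$ only connect sites at $\ell_\infty$ distance at most $r$. This covers zero and circular padding, and multi-scale models placed on their finest grid.

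A *window* is a translate of $\{1,\dots,R\}^d$. Let $L_R$ be the maximum of $\|G_SU\|$ over the sets $S$ that lie in a single window.

**Theorem 2** (Arbitrarily tight bound for convolutional monDEQs). *Suppose that the network has range $r$ and that $\eta=\pi dr(2r+1)^d\kappa/R<1$. Then*
$$L_R\le L_*\le\frac{1+\eta}{1-\eta}\,L_R.$$

The proof is in Appendix B. When $\eta\le\epsilon/(2+\epsilon)$, the right-hand side is a valid Lipschitz bound that is at most $(1+\epsilon)L_*$. Computing it involves at most $hR^d2^{n_cR^d}$ sets $S$, and the matrices for each set have size independent of $h$. For fixed $n_c,r,d,\kappa,\epsilon$, the work is thus linear in $h$. For translation-invariant weights, one window suffices. The constant is exponential in the window volume, so we do not claim that this method is practical.

## 4 Optimality of the bound

Without spatial structure, Theorem 1 is the best that efficient methods can achieve.

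**Theorem 3** (Approximation threshold). *There is an absolute constant $c_0>0$ with the following property. Fix $p\ge1$ and $q\ge0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given rational $W,U$ satisfying (1) with $m=1$, always returns a number in $[L_*,\ c_0\rho(p,q)L_*]$. This remains true when $U$ is required to have full row rank.*

The proof, in Appendix C, uses two reductions. The first builds a symmetric chain of $O(\log p)$ stages, which carries a signal to its far end only if a constraint system is satisfiable. It gives the term $\sqrt p$. The second uses the skew part to encode a sequence of small rotations. These can turn a vector into its negative, and so make the network resonate, only if the system is satisfiable. It gives the second term of $\rho$.

Take $p=q=\kappa/2$ in Theorem 3 and combine it with Proposition 2. It follows that, as a function of $\kappa$ alone, the threshold for approximating $L[f_b]$ at a given bias is $\Theta(\kappa)$.

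## 5 Comparison with earlier bounds

**The bound $\|U\|/m$** Let $M=\operatorname{diag}(1,p)$ and $U=(0,1)^T$. Then $\|U\|/m=1$ and $L_*=1/p$. The original bound thus loses a factor $p$ on symmetric networks, where $\Gamma$ never loses more than $\sqrt p$.

**The SDP bound** Let $U=I_3$ and $M=I+\tau O$, where $\tau>3$ and
$$O=\frac13\mathbf 1\mathbf 1^T+\frac1{\sqrt3}\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
This matrix is orthogonal with eigenvalues $1,\pm\mathrm i$, so $m=1$ and $\kappa=1+\tau$. Each nonempty principal submatrix of $O$ has positive semidefinite symmetric part and smallest singular value at least $1/3$. Hence $L_*\le3/\tau$.

Now take a complex $z\ne0$ with $Oz=\mathrm iz$. For every positive diagonal $\Lambda$,
$$z^*(\Lambda M+M^T\Lambda)z=2z^*\Lambda z\le\|z\|^2+\|\Lambda z\|^2,$$
so (2) forces $\gamma>1$. The SDP loses a factor of at least $(\kappa-1)/3$. This is an instance of the gap between real and complex uncertainty familiar from robust control.

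For a convolutional example, apply this block at every pixel and add any skew-symmetric convolution of norm at most $1$. The same calculations give $\gamma>1/2$ and $L_*\le3/(\tau-3)$. Theorem 2 certifies the latter value up to $1+\epsilon$.

## 6 Conclusion

The best polynomial-time approximation ratio for $L_*$ is $\Theta(\sqrt p+\min\{q,\sqrt{pq}\})$ unless $\mathsf P=\mathsf{NP}$, and a closed-form bound attains it. For convolutional models the ratio can be brought to $1+\epsilon$. Like the theorem they strengthen, these results concern the equilibrium itself. The upper bounds pass through an output layer, but the accuracy guarantees need not. The sharp constant in Theorem 3 and a practical version of Theorem 2 remain open.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Write $D=\operatorname{diag}(d_i)$. Row $i$ of the system $(I-DW)z=Du$ is $1-d_i$ times the equation $z_i=0$, plus $d_i$ times the equation $(Mz)_i=u_i$. Determinants are linear in each row, so Cramer's rule gives
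$$G(D)=\frac{\sum_S\omega_SG_S}{\sum_S\omega_S},\qquad \omega_S=\det(M_{SS})\prod_{i\in S}d_i\prod_{i\notin S}(1-d_i).$$
Each $\det M_{SS}$ is positive because $M_{SS}$ has positive definite symmetric part. The empty determinant is $1$. In particular, $\det(I-DW)=\sum_S\omega_S>0$.

(ii) If $D$ holds the secant slopes of $\sigma$ between two equilibria, then $f_b(x)-f_b(x')=G(D)U(x-x')$. By (i), $L[f_b]\le\max_S\|G_SU\|$.

Conversely, suppose that $Ux+b=M\mathbf 1_S-\mathbf 1_{S^c}$. The equilibrium is then $\mathbf 1_S$, with preactivation $\mathbf 1_S-\mathbf 1_{S^c}$, so $f_b$ has Jacobian $G_SU$ near $x$. This equation can always be met by choosing $b$. If $U$ has full row rank, it can be met for any $b$ by choosing $x$. □

*Proof of Proposition 2.* The equilibrium is continuous in $Ux+b$, so $f_b(sx)/s=f_{b/s}(x)\to f_0(x)$ as $s\to\infty$. Hence $L[f_b]\ge L[f_0]$. The fixed-point equation gives $Mf_0(\pm x)\ge\pm Ux$ entrywise. Since $f_0(0)=0$,
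$$\|Ux\|^2\le\|Mf_0(x)\|^2+\|Mf_0(-x)\|^2\le2\|M\|^2L[f_0]^2\|x\|^2.\qquad\square$$

## B Proof of Theorem 2

We localize with a quadratic partition of unity, as is done for Schrödinger operators (Cycon et al., 1987). Lindner & Seidel (2014) use a related localization for band operators.

Clearly $L_R\le L_*$, with equality on a torus with $n_0\le R$. In all other cases, define
$$\chi(a)=\prod_{l=1}^d\sqrt{\tfrac2{R+1}}\,\sin\frac{\pi a_l}{R+1}\quad\text{for }a\in\{1,\dots,R\}^d,$$
and $\chi=0$ elsewhere. Then $\|\chi\|=1$. A unit shift changes $\chi$ by $2\sin\frac{\pi}{2(R+1)}\le\pi/R$ in norm. Let $\chi_j$ multiply the coordinates at site $a$ by $\chi(a-j)$, so that $\sum_j\chi_j^2=I$.

Let $T$ be a matrix of range $r$. Split it into at most $(2r+1)^d$ pieces $T_k$, where $T_k$ keeps the blocks whose row site minus column site is $k$. Each $T_k$ has at most one nonzero block in each block row and block column, so $\|T_k\|\le\|T\|$. At site $a$,
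$$\big((\chi_jT_k-T_k\chi_j)v\big)(a)=\big(\chi(a-j)-\chi(a-k-j)\big)(T_kv)(a).$$
Summing squares over $j$ and $a$, and using the triangle inequality over $k$, gives
$$\Big(\sum_j\|(\chi_jT-T\chi_j)v\|^2\Big)^{1/2}\le\frac\eta\kappa\,\|T\|\,\|v\|.\tag{5}$$

Choose $S$ and a unit vector $y$ such that $v=G_S^Ty$ satisfies $\|U^Tv\|=L_*$. Then $\|v\|\le1/m$ and $\|(M^Tv)_S\|\le1$. The vector $\chi_jv$ is supported on the intersection $S_j$ of $S$ with a window. Thus $\chi_jv=G_{S_j}^TM^T\chi_jv$, and
$$\|U^T\chi_jv\|\le L_R\|(M^T\chi_jv)_S\|.$$
Take the $\ell_2$ norm over $j$ and apply (5) on both sides:
$$L_*-\frac{\eta\|U\|}{\kappa m}\le(1+\eta)L_R.$$
Finally, $\|U\|\le\|M\|\|M^{-1}U\|\le\kappa mL_*$, so the left side is at least $(1-\eta)L_*$. □

## C Proof of Theorem 3

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

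A two-coloring *splits* a triple of distinct variables if the triple receives both colors. Guruswami (2004) proved that maximizing the number of split triples is NP-hard to approximate within any factor better than $19/20$, even on satisfiable instances. In particular, given a list of $N$ triples, it is NP-hard to distinguish between:

- **Yes:** some coloring splits every triple.
- **No:** every coloring splits at most a fraction $\nu=24/25$ of the triples.

We assume that every variable occurs in some triple.

### C.1 A gap of order $\sqrt p$

**Construction** List the $6N$ ordered pairs $e=(i,i')$ of distinct variables within a triple, and let $\mathbb E_e$ denote the average over this list. Let $\pi_i$ be the fraction of pairs that start with $i$. It is also the fraction that end with $i$. In the No case,
$$3\,\mathbb E_e(y_i-y_{i'})_+\le\nu\quad\text{whenever all }y_i\in[0,1].\tag{6}$$
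Indeed, the left side is convex, and at a $0/1$ vector it equals the fraction of split triples.

The network has one variable $t_0$ followed by $k$ stages. Stage $j$ has its own variables $y_i,\bar y_i,w_e,\bar w_e,t_j$, and two quadratic forms:
$$Q_j=\sum_i\pi_i(y_i+\bar y_i-t_{j-1})^2+\mathbb E_e(w_e+\bar w_e-y_i+y_{i'})^2+(t_j-3\mathbb E_ew_e)^2,$$
$$V_j=\sum_i\pi_i(y_i^2+\bar y_i^2)+\mathbb E_e(w_e^2+\bar w_e^2)+t_j^2.$$
Let $\mu=1.01$ and $\delta_j=\mu^{-2j}+\mu^{2j-2k}$. For an absolute constant $s\ge1$ chosen below, define
$$E=t_0^2+\sum_{j=1}^kE_j,\qquad E_j=s\mu^{2j}Q_j+\delta_jV_j.$$
The neurons $z$ are these variables, each multiplied by a positive number so that
$$\|z\|^2=t_0^2+\sum_j\mu^{2j}V_j.$$
Since $Q_j\le C(V_j+t_{j-1}^2)$, we have $\mu^{-2k}\|z\|^2\le E\le Cs\|z\|^2$.

Define a symmetric matrix $M$ and a column $U$ by $z^TMz=\mu^{2k}E$ and $U^Tz=\mu^{2k}t_0$. Then
$$I\preceq M\preceq Cs\mu^{2k}I,$$
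and $G_SU$ minimizes $E-2t_0$ among vectors supported on $S$. At this minimizer $t_0^2\le E=t_0$, so $0\le E=t_0\le1$.

**Yes case** Let $x$ be a $0/1$ coloring that splits every triple. Define $z^\circ$ by setting all $t_j=1$ and, in every stage,
$$y_i=x_i,\quad\bar y_i=1-x_i,\quad w_e=(x_i-x_{i'})_+,\quad\bar w_e=-(x_{i'}-x_i)_+.$$
Here $Q_j=0$ and $V_j\le3$. Thus $E(z^\circ)\le1+3\sum_j\delta_j\le C_1$, with $C_1$ independent of $s$ and $k$. Let $S$ be the support of $z^\circ$, and consider $z=G_SU$. Comparing with multiples of $z^\circ$ gives
$$t_0=-\min(E-2t_0)\ge1/C_1.$$

The variable $w_e$ belongs to $S$ only when $x_i=1$ and $x_{i'}=0$, which happens for exactly one third of the pairs. For these pairs,
$$w_e-t_{j-1}=(w_e-y_i)+(y_i-t_{j-1})$$
is a sum of two of the residuals squared in $Q_j$. Cauchy–Schwarz gives $|3\mathbb E_ew_e-t_{j-1}|\le6\sqrt{Q_j}$, and so $|t_j-t_{j-1}|\le7\sqrt{Q_j}$. Consequently,
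$$|t_k-t_0|\le7\Big(\sum_j\frac1{s\mu^{2j}}\Big)^{1/2}\sqrt E\le\frac C{\sqrt s}.$$
Fix $s$ so that this is at most $1/(2C_1)$. Then $L_*\ge\mu^k|t_k|\ge c\mu^k$.

**No case** Fix any $S$ and let $z=G_SU$. Given $t_{j-1}$, the variables of stages $j,\dots,k$ are the unique minimizer of $\sum_{l\ge j}E_l$ subject to the support constraint. They depend linearly on $t_{j-1}$. We claim that
$$|t_j|\le\nu|t_{j-1}|.\tag{7}$$
To prove this, we may assume that $t_{j-1}=1$ and that $t_j$ belongs to $S$.

Minimizing over the later stages leaves a nonnegative multiple of $t_j^2$. Put $Y=3\mathbb E_ew_e$. Minimizing next over $t_j$ gives $|t_j|\le|Y|$ and leaves an objective $\Phi+gY^2$ with $g>0$. Here $\Phi$ is $E_j$ without its two terms that involve $t_j$. By comparing the two minimizers, we see that $|Y|$ at the minimizer of $\Phi+gY^2$ is at most $|Y|$ at the minimizer of $\Phi$. It suffices to bound the latter.

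Minimize $\Phi$ over $(w_e,\bar w_e)$. Whichever of these belong to $S$, we get $w_e=\theta_e(y_i-y_{i'})$ with $\theta_e\in[0,1]$, and a nonnegative multiple of $(y_i-y_{i'})^2$ remains. After also eliminating $\bar y$, the objective is a strictly convex nonnegative combination of the terms $(y_i-1)^2$, $y_i^2$ and $(y_i-y_{i'})^2$. Clipping $y$ to $[0,1]$ increases none of these terms and respects the support constraint. So the minimizer has all $y_i\in[0,1]$. The list of pairs is invariant under reversal, so (6) gives $|Y|\le\nu$. This proves (7).

Setting stages $j,\dots,k$ to zero is feasible, so $\delta_jV_j\le s\mu^{2j}t_{j-1}^2$. Since $\mu^3\nu<1$,
$$\|z\|^2\le1+s\sum_j\mu^{6j}\nu^{2j-2}\le C.$$
Thus $L_*\le C$.

**Parameters** For large $p$, take the largest $k$ for which the upper bound $Cs\mu^{2k}$ on $M$ is at most $(p-1)/2$. Double both $M$ and $U$, which leaves $L_*$ unchanged. Then $2I\preceq M\preceq(p-1)I$ and $K=0$. The ratio between the Yes and No bounds is at least $c\sqrt p$.

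### C.2 A gap of order $\min\{q,\sqrt{pq}\}$

We use the correspondence between triangular parts of Gram matrices and products of projections or reflections. It is familiar from the compact WY representation (Schreiber & Van Loan, 1989).

**Construction** Add a fresh variable to each triple, giving $N$ clauses with four slots each. Call a clause *balanced* under a $\pm1$ assignment if its four values sum to zero. A triple is split exactly when its fresh variable can be chosen to balance the clause. Let $\pi_i$ now be the fraction of the $4N$ slots that hold variable $i$.

We work in an orthogonal sum $H_0\oplus H_1\oplus H_2\oplus H_3$:

- $H_0$ is spanned by a unit vector $e$.
- $H_1$ has an orthonormal basis $(a_i)$ indexed by variables. Put $a=\sum_i\sqrt{\pi_i}\,a_i$.
- $H_2=\mathbb R^{4N}$ is indexed by slots. Let $g_i$ be the normalized indicator of the slots holding $i$. Let $\beta_{j,1},\beta_{j,2},\beta_{j,3}$ be the vectors $\frac12(1,1,-1,-1)$, $\frac12(1,-1,1,-1)$, $\frac12(1,-1,-1,1)$ on the slots of clause $j$.
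- $H_3$ has an orthonormal basis $(o_j)$ indexed by clauses. Put $o=N^{-1/2}\sum_jo_j$.

The vector $\sum_ix_i\sqrt{\pi_i}\,g_i$ has entry $x_i/\sqrt{4N}$ in every slot holding $i$.

A *track* is an orthonormal pair $(\xi,\zeta)$, called its tail and head. We arrange tracks into ten *rounds*, grouped into four *phases*:

| Phase | Rounds | Tracks in a round |
|---|---|---|
| 0 | one | $(e,a)$ |
| 1 | one for each sign | $(a_i,\pm g_i)$ for all $i$ |
| 2 | one for each sign and each $l\in\{1,2,3\}$ | $(\beta_{j,l},\pm o_j)$ for all $j$ |
| 3 | one | $(o,-e)$ |

Tracks in the same round span mutually orthogonal planes.

Fix an integer $\ell\ge1$. For a track, put $w(\theta)=\xi\cos\theta+\zeta\sin\theta$. Give the track $\ell$ neurons, at the angles $\theta=(l-\frac12)\pi/(2\ell)$ for $l=1,\dots,\ell$. Attach to each neuron the unit tangent vector $w'(\theta)$. Order the neurons by round, then track, then angle, and call their vectors $v_1,\dots,v_h$. Define the skew-symmetric matrix
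$$J_{kk'}=\operatorname{sign}(k-k')\langle v_k,v_{k'}\rangle.$$

Grouping the neurons by round and angle gives $10\ell$ orthonormal families. The corresponding diagonal blocks of $J$ vanish. Every other block is, up to sign, the matrix of inner products of two orthonormal families, and so has norm at most $1$. Hence $\|J\|\le10\ell-1$.

For $z\in\mathbb R^h$ and $0\le k\le h$, put $\psi_k=\sum_{k'\le k}z_{k'}v_{k'}-\sum_{k'>k}z_{k'}v_{k'}$. This is the unique sequence with
$$\psi_k-\psi_{k-1}=2z_kv_k,\qquad\psi_h=-\psi_0.\tag{8}$$
It satisfies
$$((I+J)z)_k=\langle v_k,\psi_k\rangle,\qquad(Jz)_k=\tfrac12\langle v_k,\psi_{k-1}+\psi_k\rangle.\tag{9}$$
Let $F$ be the orthogonal projection of $\mathbb R^h$ onto the vectors that are constant on each track.

**Lemma 1.** *In the Yes case there are a set $S$ and a vector $z\ne0$ supported on $S$ with $Fz=z$ and $(Jz)_S=0$.*

*Proof.* Let $x$ balance every clause. Consider the sequence
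$$e\ \to\ a\ \to\ \sum_ix_i\sqrt{\pi_i}\,g_i\ \to\ o\ \to\ -e.$$
On clause $j$, the third vector equals $\pm\beta_{j,l}/\sqrt N$ for some $l$. Each arrow is therefore achieved by selecting tracks of the corresponding phase with mutually orthogonal planes, each of which moves a component $\alpha\xi$ to $\alpha\zeta$.

Let $S$ consist of the neurons of the selected tracks. Start at $\psi_0=e$. On each selected track, rotate the component $\alpha\xi$ in $\ell$ equal steps, and elsewhere keep $\psi$ fixed. The step centered at angle $\theta$ has increment $2\alpha\sin(\pi/4\ell)\,w'(\theta)$, and its midpoint is orthogonal to $w'(\theta)$. Thus (8) holds with $z_k=\alpha\sin(\pi/4\ell)$ on that track and $z_k=0$ off $S$. By (9), $(Jz)_S=0$. □

Let $\Pi_k=I-v_kv_k^T$. Let $T_S$ be the map that applies the projections $\Pi_k$, $k\in S$, in increasing order.

**Lemma 2.** *In the No case, $\|(I+T_S)\psi\|\ge c\|\psi\|$ for all $S$ and $\psi$.*

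*Proof.* A track that does not meet $S$ acts as the identity. Any other track fixes the orthogonal complement of its plane, and acts on the plane as
$$\lambda\,w(\theta_2)w(\theta_1)^T,\qquad0\le\lambda\le1,\quad0\le\theta_1\le\theta_2\le\pi/2,\tag{10}$$
where $\theta_1$ and $\theta_2$ are its first and last angles in $S$. Let $\|\psi\|=1$ and $\epsilon=\|(I+T_S)\psi\|$. We may assume $\epsilon\le1$.

*Step 1: $\psi$ is within $O(\epsilon^{1/4})$ of $\pm e$.* Follow $\psi$ through the projections. Let $\delta_t$ be the drop in squared norm on track $t$, so that
$$\sum_t\delta_t=1-\|T_S\psi\|^2\le2\epsilon.$$
Suppose that track $t$ acts by (10), with plane components $y_{\rm in}$ before and $y_{\rm out}$ after. Put $\alpha=\langle y_{\rm in},w(\theta_1)\rangle$. Then
$$\|y_{\rm in}-\alpha w(\theta_1)\|^2\le\delta_t,\qquad\|y_{\rm out}-\alpha w(\theta_2)\|^2=(1-\lambda)^2\alpha^2\le\delta_t.$$
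Sine increases and cosine decreases on $[0,\pi/2]$. So, up to an error $2\sqrt{\delta_t}$:

- the old head coordinate is the new one times a number in $[0,1]$;
- the new tail coordinate is the old one times a number in $[0,1]$.

Both statements also hold for a track that acts as the identity.

Fix $s\in\{1,2,3\}$. The $H_s$ component changes only in phase $s-1$, through heads, and in phase $s$, through tails. Let $y^-,y,y^+$ be its values before, between and after these two phases. Within a phase, heads that are distinct up to sign are orthonormal, and each is used at most six times. The same is true of tails. Extend each family to an orthonormal basis of $H_s$; the added coordinates do not change during that phase. Chaining the statements above in each coordinate, and summing the squared errors, gives
$$y^-=D^-y+O(\sqrt\epsilon),\qquad y^+=D^+y+O(\sqrt\epsilon),$$
with symmetric matrices $0\preceq D^\pm\preceq I$. Since $\|y^-+y^+\|\le\epsilon$ and $\|y\|\le1$,
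$$\|D^-y\|^2\le y^T(D^-+D^+)y=O(\sqrt\epsilon).$$
Thus $\|y^-\|=O(\epsilon^{1/4})$ for each $s$, which proves Step 1. In particular, $\|(I+T_S)e\|=O(\epsilon^{1/4})$.

*Step 2: $T_Se$ is far from $-e$.* Now follow $e$ through the projections. By (10), its $e$-coordinate $\alpha$ after phase 0 is nonnegative. Phases 1 and 2 do not change this coordinate.

Phase 1 is a contraction on each plane $\operatorname{span}(a_i,g_i)$. After it, the $H_2$ component is therefore $\sum_ix_i\sqrt{\pi_i}\,g_i$ with all $|x_i|\le1$. Let $x^{(j)}\in\mathbb R^4$ list the values in clause $j$, and let $Z$ be the orthogonal projection of $\mathbb R^4$ onto the vectors with sum zero.

Phase 2 is a contraction on each space $\operatorname{span}(\beta_{j,1},\beta_{j,2},\beta_{j,3},o_j)$. So the $o$-coordinate $\gamma$ after phase 2 satisfies
$$|\gamma|\le\frac1N\sum_j\frac{\|Zx^{(j)}\|}2\le\nu':=\nu+(1-\nu)\frac{\sqrt3}2<1.$$
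For the second inequality, convexity lets us take $x$ to be a sign vector. A balanced clause then contributes $1$, and any other clause contributes at most $\sqrt3/2$.

After phase 3, the $e$-coordinate is either $\alpha$ or $-\lambda\sin\theta_2\,(\gamma\cos\theta_1-\alpha\sin\theta_1)$. Both are at least $-\nu'$. Hence $\|(I+T_S)e\|\ge1-\nu'$, and Step 1 gives $\epsilon\ge c$. □

Let $G_S^0$ be the matrix $G_S$ formed from $I+J$.

**Lemma 3.** *In the No case, $\|G_S^0F\|\le C_2/\sqrt\ell$ for all $S$, where $C_2$ is an absolute constant.*

*Proof.* Let $y$ take the value $\hat y_t$ on track $t$, so that $\|y\|^2=\ell\|\hat y\|^2$. Put $z=G_S^0y$. By (8) and (9),
$$\psi_k=\Pi_k\psi_{k-1}+y_kv_k\quad(k\in S),\qquad\psi_k=\psi_{k-1}\quad(k\notin S).$$

Run this recursion on a single track $t$, starting from zero. After a neuron $k\in S$, the state is $\hat y_tv_k+\varphi_k$, with $\varphi_k=0$ at the first such neuron. For consecutive neurons $k<k'$ of $S$ on the track,
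$$\varphi_{k'}=\Pi_{k'}(\varphi_k+\hat y_tv_k),$$
and $\|\Pi_{k'}v_k\|$ is at most the difference of their angles. These differences sum to at most $\pi/2$. So at every point of the track, its forcing contributes a vector in its plane of norm at most $3|\hat y_t|$.

By orthogonality, each round contributes at most $3\|\hat y\|$. Thus $\|\psi_h-T_S\psi_0\|\le30\|\hat y\|$. Since $\psi_h=-\psi_0$, Lemma 2 gives $\|\psi_0\|\le C\|\hat y\|$. The state at the start of every round then has norm at most $C\|\hat y\|$.

Let $X_t$ be the largest norm of the component of the state in the plane of track $t$ during that track, including at its start. The preceding bounds and orthogonality within rounds give $\sum_tX_t^2\le C\|\hat y\|^2$. The vectors $v_k$ have total variation at most $\pi/2$ along a track. Summation by parts therefore yields
$$\Big|2\sum_{k\in t}z_k\Big|=\Big|\sum_{k\in t}\langle v_k,\psi_k-\psi_{k-1}\rangle\Big|\le(2+\pi/2)X_t.$$
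By (4) and Cauchy–Schwarz,
$$\|z\|^2=y^Tz=\sum_t\hat y_t\sum_{k\in t}z_k\le C\|\hat y\|^2=C\|y\|^2/\ell.\qquad\square$$

**Parameters** Let $\ell_0=\lceil4C_2^2\rceil$, and assume $q\ge10\ell_0$. Set
$$p'=\Big\lfloor\min\Big\{p,\frac q{10\ell_0}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\frac q{10p'}\Big\rfloor\ge\ell_0,$$
$$M=p'(I+J)-(p'-1)F,\qquad U=F.$$
The symmetric part of $M$ is rational, with eigenvalues in $\{1,p'\}$. Its skew part $p'J$ has norm at most $q-1$.

In the Yes case, the vector of Lemma 1 satisfies $(Mz)_S=z_S$. Hence $G_SUz=z$ and $L_*\ge1$.

In the No case, let $z=G_SUx$ with $\|x\|=1$. Then $z=G_S^0F\big(x/p'+(1-1/p')z\big)$. By Lemma 3 and $C_2/\sqrt\ell\le1/2$,
$$\|z\|\le\frac{C_2}{p'\sqrt\ell}+\frac{\|z\|}2,\qquad\text{so}\qquad L_*\le\frac{2C_2}{p'\sqrt\ell}.$$
The ratio between the Yes and No bounds is at least $c\sqrt{p'q}$, and hence at least $c\min\{q,\sqrt{pq}\}$.

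### C.3 Completing the proof

If $\rho$ is below an absolute constant, we choose $c_0$ so that $c_0\rho<1$, and there is nothing to prove. Otherwise one of the two terms of $\rho$ is at least $\rho/2$. The corresponding construction then applies and gives a gap of at least $c\rho$. For fixed $p$ and $q$, it has $O(N)$ neurons, and its Yes and No bounds do not depend on the instance.

It remains to make the weights rational and give $U$ full row rank. In C.1, round $M$ to a rational symmetric matrix. In C.2, round its skew part to a rational skew-symmetric matrix. The slack left in each construction preserves (1) with $m=1$. Since $\|G_S\|\le1$, the resolvent identity shows that each $G_S$ changes by at most the norm of the rounding error.

The matrix $U$ is already rational. Replace it by $[\,U\ \ \tau I\,]$ for a small rational $\tau>0$, which changes $L_*$ by at most $\tau$. With polynomially many bits, these changes reduce the gap by at most a factor of two. For small enough $c_0$, an algorithm as in the theorem would therefore distinguish Yes from No instances. □
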